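# The Minimax Regret of Variable Activation in Online Collective Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

When evidence arrives faster than a graphical model can be solved, its MAP state can be maintained approximately by *activating* $m$ variables per epoch and re-optimizing them with the rest held fixed. We ask how small the resulting inference regret can be on a given network, under the best possible activation rule. For collective classification on any weighted graph, the answer is the cost of cutting the graph into pieces of size $m$, up to absolute constants. General hinge-loss Markov random fields on a bounded-degree graph are governed by a different quantity, which we call the *jamming number* $\Phi(m)$. Every rule, even a clairvoyant one, can be forced to have regret $\Omega(\Phi(m))$. When evidence affects $k$ variables per epoch, a rule that looks only at the graph achieves $O(\Phi(m)+\sqrt{k/m})$, and a deterministic rule with budget $2km$ achieves $O(\Phi(m)\log^2 m)$. We deduce tight rates for lattices, planar graphs and expanders, and identify the networks on which a budget independent of network size suffices.

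## 1 INTRODUCTION

Systems that label a social network or populate a knowledge base must revise their predictions as observations accumulate. Because the predictions depend on one another, an exact revision may require solving the whole model again. Pujara *et al.* (2015) proposed a cheaper procedure. In each epoch, an activation rule selects at most $m$ variables, which are re-optimized while the others keep their values. The average distance from the result to the true *maximum a posteriori* (MAP) state is called the *inference regret*. Those authors bounded the regret in terms of the error on the fixed variables, designed scores for selecting variables, and left open how performance depends on the budget.

We study a question that precedes the design of any score: *given the network and the budget, what regret can the best activation rule guarantee?* The obstacle is that hinge potentials can tie variables together so that no small group gains by moving, although the whole model is far from its optimum. We call such a state *jammed*. Jams give lower bounds for all activation rules at once. We show that a dual certificate against large jams is itself an activation rule, which works even while the evidence keeps changing.

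For collective classification, this determines the optimal regret on every weighted graph, up to absolute constants (Theorem 1). For general strongly convex models, it leads to a graph invariant, the jamming number $\Phi(m)$ (Theorem 2). With one observation per epoch, the optimal regret is $\Theta(\Phi(m))$ on every connected bounded-degree graph with $\Phi(m)\ge m^{-1/2}$. It is attained by a rule that ignores the potentials, the evidence and the current predictions. On the remaining graphs, our bounds match up to a factor of two in the budget and $O(\log^2 m)$ in the regret.

We then evaluate the bounds. The optimal regret is $\Theta(m^{-1/D})$ on lattices of dimension $D\geq2$. It is $O(m^{-1/2})$ on planar graphs, which is tight even for binary trees. On expanders it is constant, even when half of the variables are activated in every epoch.

### 1.1 RELATED WORK

The uniform form of the bound of Pujara *et al.* (2015) is $O(\sqrt{1-m/n})$ for $n$ variables, which does not vanish for sublinear budgets. Dickens *et al.* (2021) bound the stability of MAP states under more general model updates, and the regret of instantiating those updates approximately. We know of no earlier lower bound that applies to all activation rules.

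The closest upper bounds come from partition-based inference. Jung *et al.* (2009) analyze random local MAP updates on graphs of polynomial growth. Blondel *et al.* (2013) bound the energy lost by solving the parts of a partition separately. Random separators also underlie approximation schemes for valued constraint problems (Mezei *et al.*, 2021). These results concern the objective value of a fixed discrete model. Applied to our models, such energy estimates bound the regret by the square root of the fraction of edges cut, giving $m^{-1/4}$ on planar graphs and $m^{-1/(2D)}$ on lattices. Our rates are the squares of these, hold online, and are tight.

It is well known that coordinate descent can stall on nonsmooth objectives (Tseng, 2001; Friedman *et al.*, 2007). Measuring how badly is related to approximating polytopes by sparse inequalities (Dey *et al.*, 2014). Results on decay of sensitivity (Rebeschini and Tatikonda, 2019; Shin *et al.*, 2022) need smoothness or constraint regularity, which we do not assume.

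We borrow several techniques. Exchanging pieces of two solutions across a separator is standard in local search (Mustafa and Ray, 2010), and our weighted version resembles a Caccioppoli inequality. The $L^1$ contraction used for classification is classical for total variation (e.g., Andreu *et al.*, 2001). We round fractional covers to partitions by correlated sampling (Kleinberg and Tardos, 2002; Bansal *et al.*, 2014).

## 2 PRELIMINARIES

Let $G=(V,\mathcal E)$ be a graph with $n$ nodes and maximum degree $\Delta$, with a variable $y_v\in[0,1]$ at each node. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one endpoint in $A$, and let $N(A)$ be the set of nodes outside $A$ with a neighbor in $A$. For a vector $x$, write $x(A)=\sum_{v\in A}x_v$, and similarly for sets of edges. Given a budget $m$, call $A$ *small* if $1\le|A|\le m$. Call $Z$ an *$m$-separator* if every component of $G-Z$ is small.

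Fix $w_p,L>0$. An energy

$$E(y)=F(y)+\frac{w_p}{2}\|y\|_2^2$$

is *admissible* if $F$ is a sum of convex potentials on cliques of $G$ and is $L$-Lipschitz in each coordinate. This covers hinge-loss Markov random fields (HL-MRFs; Bach *et al.*, 2017) with a Gaussian prior and no hard constraints. In the notation of Pujara *et al.* (2015), one may take $L=B\|\mathbf w\|_2$.

An assignment $y$ is *$A$-optimal* for $E$ if it minimizes $E$ among assignments that agree with $y$ outside $A$. It is then also optimal on every subset of $A$. For any $y'$ that agrees with it outside $A$, strong convexity gives

$$E(y')-E(y)\ge \frac{w_p}{2}\|y'-y\|_2^2. \tag{1}$$

We will use two standard facts. The first produces jams, and the second produces partitions.

**Lemma 1.** *Suppose nonnegative node weights $\mu$ and edge weights $\omega$ satisfy $\mu(A)\le \omega(\partial A)$ for all small $A$. Then every $z\ge0$ with at most $m$ nonzero entries satisfies $\sum_v\mu_vz_v\le\sum_{uv\in\mathcal E}\omega_{uv}|z_u-z_v|$.*

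**Proof** Apply the hypothesis to $\{v:z_v>s\}$ and integrate over $s>0$. ∎

Given weights $\lambda_A\ge0$ on the small sets, define

$$\Lambda_v=\sum_{A\ni v}\lambda_A,\qquad \beta_{uv}=\sum_{A:\,uv\in\partial A}\lambda_A .$$

Note that $|\Lambda_u-\Lambda_v|\le\beta_{uv}\le\Lambda_u+\Lambda_v$.

**Lemma 2.** *There is a random partition of $V$ into small sets that cuts each edge $uv$ with probability at most $\beta_{uv}/\max\{\Lambda_u,\Lambda_v\}$, whenever the denominator is positive.*

**Proof** Give each set $A$ an independent exponential arrival time of rate $\lambda_A$. Assign each node to the earliest set containing it, leaving nodes with $\Lambda_v=0$ as singletons. The edge $uv$ is cut only if the earliest set meeting $\{u,v\}$ contains just one of them. Such sets have total rate $\beta_{uv}$, out of a total of at least $\max\{\Lambda_u,\Lambda_v\}$. ∎

## 3 MINIMAX INFERENCE REGRET

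We judge an activation rule by its regret on the least favorable evidence.

**Definition 1.** A *stream of rate $k$* is a sequence of admissible energies $E_0,E_1,\dots$ in which each $E_t-E_{t-1}$ depends on at most $k$ variables. Let $\hat y^t$ minimize $E_t$, and set $y^0=\hat y^0$. In epoch $t$, a possibly randomized rule sees $E_t$ and selects a set $A_t$ of at most $m$ nodes. The new state $y^t$ is the $A_t$-optimal assignment for $E_t$ that agrees with $y^{t-1}$ outside $A_t$. The inference regret and the *minimax inference regret* are

$$\mathfrak R_t=\frac1n\|y^t-\hat y^t\|_1,\qquad \mathfrak R^*(m,k)=\inf_{\text{rules}}\ \sup_{\text{streams}}\ \sup_t\ \mathbb E\,\mathfrak R_t .$$

Here $\mathfrak R_t$ is the regret of Pujara *et al.* (2015) with fixed set $V\setminus A_t$. Streams are chosen independently of the rule's random choices.

A new local feature affects one variable. Revealing a label substitutes its value into the potentials, which affects at most $\Delta+1$ variables and leaves the revealed coordinate as an unused dummy. Our upper bounds therefore cover both kinds of evidence. Our lower bounds only switch binary features $x_v$ from 0 to 1 in weighted hinges $\max\{0,x_v-y_v\}$. This is equivalent to revealing the label of an extra leaf attached to $v$.

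To see how a jam arises, take $w_p=1$ and a path of more than $m$ nodes, with potentials $|y_u-y_v|$ on its edges. Start at $y=0$ and switch on a feature of weight $1/m$ at every node. The MAP state moves to $y\equiv1/m$. However, raising a small set by $s$ gains at most $s$ from the features and costs at least $s$ on its boundary. No activation changes anything.

### 3.1 REGRET BOUNDS FOR COLLECTIVE CLASSIFICATION

With linear hinges, the collective classification program of Pujara *et al.* (2015) gives, for each label, an energy of the form

$$E(y)=\sum_v g_v(y_v)+\sum_{uv\in\mathcal E}w_{uv}|y_u-y_v|+\frac{w_p}{2}\|y\|_2^2. \tag{2}$$

Fix the edge weights $w_{uv}\ge0$. We allow each $g_v$ to be any continuous convex function, or a constraint fixing $y_v$ to a revealed label. Let $\mathfrak R^*_{\rm cc}(m)$ be the minimax regret over streams of this form in which one $g_v$ changes per epoch. We make no assumption on degrees or Lipschitz constants here. Define

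$$\sigma(m)=\frac1n\min_{\mathcal P}\sum_{A\in\mathcal P}\min\Big\{|A|,\ \frac{w(\partial A)}{w_p}\Big\},$$

where $\mathcal P$ ranges over partitions of $V$ into small sets.

**Theorem 1.** *For every weighted graph and every budget $m\geq 1$,*

$$\tfrac13\,\sigma(m)\le\mathfrak R^*_{\rm cc}(m)\le2\,\sigma(m).$$

**Proof** *Upper bound.* Fix an optimal partition, and always activate the part containing the changed node. Then, at all times, the values on each part $A$ are optimal for the current energy given *some* values outside $A$. It therefore suffices to show that any two $A$-optimal assignments $y,y'$ satisfy $\sum_{v\in A}|y_v-y'_v|\le2w(\partial A)/w_p$.

Let $B=\{v\in A:y_v>y'_v\}$. For sufficiently small $\epsilon>0$, replace $y,y'$ by $y-\epsilon\mathbf 1_B$ and $y'+\epsilon\mathbf 1_B$. The sum of their energies cannot decrease. A convex function $f$ satisfies

$$f(s-\epsilon)+f(s'+\epsilon)\le f(s)+f(s')\quad\text{when } s\ge s'+\epsilon.$$

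Hence the total contribution of the $g_v$, and of edges inside $A$, does not increase. An edge from $B$ to $V\setminus A$ adds at most $2\epsilon$ times its weight. The prior changes by $-\epsilon w_p\sum_{v\in B}(y_v-y'_v)+O(\epsilon^2)$. Thus $w_p\sum_{v\in B}(y_v-y'_v)$ is at most twice the weight of the edges from $B$ to $V\setminus A$. Adding the symmetric inequality proves the claim.

*Lower bound.* Let $a\in[0,1]^V$ maximize $a(V)$ subject to $a(A)\le w(\partial A)/w_p$ for all small $A$. Start with all $g_v=0$, so that $y^0=0$, and change them one at a time to $w_pa_v(1-y_v)$. By Lemma 1, at every time, every nonzero $y$ with small support has greater energy than $0$. So the state remains $0$ under any rule.

Up to a constant, the final energy is $\sum w_{uv}|y_u-y_v|+\frac{w_p}2\|y-a\|_2^2$. Its minimizer over $\mathbb R^V$ lies in $[0,1]^V$, since clipping increases neither term. The coordinates of this minimizer sum to $a(V)$, since constant shifts preserve the first term. The final regret is therefore $a(V)/n$.

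By linear programming duality, there are weights $\lambda\ge0$ with

$$a(V)=\sum_v\max\{0,1-\Lambda_v\}+\frac1{w_p}\sum_{uv}w_{uv}\beta_{uv}.$$

Draw the partition of Lemma 2 and an independent uniform $\theta\in(0,1)$. Detach each node with $\Lambda_v\le\theta$ as a singleton, at cost at most 1. Charge the remaining parts for their boundaries.

An edge is charged once if exactly one endpoint is detached, which has probability at most $|\Lambda_u-\Lambda_v|\le\beta_{uv}$. It is charged twice if it is cut and neither endpoint is detached. This has probability at most $\min\{\Lambda_u,\Lambda_v\}\,\beta_{uv}/\max\{\Lambda_u,\Lambda_v\}\le\beta_{uv}$. The expected cost is thus at most $3a(V)$, so $n\sigma(m)\le3a(V)$. ∎

Theorem 1 reduces optimal activation for classification to partitioning the graph once. When weighted degrees are at most $w_p$, this is the usual problem of minimizing the weight cut, which has efficient logarithmic approximations with a constant-factor slack in part size (Even *et al.*, 1999).

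### 3.2 REGRET BOUNDS FOR GENERAL MODELS

A general hinge can act as a lever, tying a large movement of one variable to a small movement of another. A few edges can then hold many variables in place, so counting cut edges is no longer enough.

**Definition 2.** A vector $d\in[0,\infty)^V$ is *$m$-jammed* if

$$\sum_{v\in A}d_v^2\le\sum_{uv\in\partial A}\min\{d_u,d_v\}\qquad\text{for all small }A. \tag{3}$$

The *jamming number* $\Phi(m)$ is the maximum of $d(V)/n$ over $m$-jammed vectors.

Singletons give $d_v\le\Delta$, so the maximum exists. From now on, $c$ and $C$ denote positive constants that depend only on $\Delta$ and $L/w_p$ and may change between occurrences. Asymptotic notation hides the same dependence.

**Theorem 2.** *Let $G$ be connected, $1\le m<n$ and $k\ge1$.*

*(a) $\mathfrak R^*(m,k)\ge c\,\Phi(m)$. This holds even for rules that know the stream in advance, and the regret persists after the evidence stops changing.*

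*(b) $\mathfrak R^*(m,k)\le C\big(\Phi(m)+\sqrt{k/m}\big)$, using a randomized rule that depends only on $G$ and $m$.*

*(c) $\mathfrak R^*(2km,k)\le C\,\Phi(m)\log^2(2m)$, using a deterministic rule.*

We prove (a) here, and (b) and (c) in Section 4.

**Proof of (a)** Let $d$ attain $\Phi(m)$, and set $\epsilon=\min\{1,L/(2w_p)\}/\Delta$. Consider the HL-MRF with

$$F(y)=\epsilon w_p\Bigg[\sum_{\substack{uv\in\mathcal E\\ d_u,d_v>0}}\min\{d_u,d_v\}\Big|\frac{y_u}{d_u}-\frac{y_v}{d_v}\Big|+\sum_vd_v\max\{0,x_v-y_v\}\Bigg]. \tag{4}$$

Each edge term in the bracket is 1-Lipschitz in each variable, and $d_v\le\Delta$, so the energy is admissible. Start from $x=0$, where $y^0=0$, and switch the features on one at a time.

Suppose $y$ has small support. Apply Lemma 1 with $\mu_v=d_v^2$, $\omega_{uv}=\min\{d_u,d_v\}$ and $z_v=y_v/d_v$, taking $z_v=0$ when $d_v=0$. The first sum in Equation 4 is then at least $\sum_vd_vy_v$, which bounds the decrease in the second sum. So $F(y)\ge F(0)$ at all times, and the state remains $0$.

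Once all features are on, the energy is a constant plus the edge terms plus $\frac{w_p}2\|y-\epsilon d\|_2^2$. The last two vanish at $\epsilon d\in[0,1]^V$, which is therefore the MAP state. The regret is $\epsilon\Phi(m)$ from then on. ∎

## 4 ACTIVATION ALGORITHMS

Both of our rules freeze a separator and optimize the components that remain. SWEEP redraws the separator periodically and ignores the evidence. PATCH keeps one separator and responds to the evidence. We analyze them in a weighted norm, with weights obtained from a dual form of Definition 2.

### 4.1 WEIGHTED STABILITY

Let $\kappa=2L/w_p$. For positive node weights $H$, let $H_v^+$ be the largest weight among $v$ and its neighbors, and define

$$\|x\|_H^2=\sum_vH_vx_v^2,\qquad \mathcal D(H)=\sum_{uv\in\mathcal E}\big(\sqrt{H_u}-\sqrt{H_v}\big)^2.$$

By Cauchy-Schwarz,

$$\|x\|_1^2\le\|x\|_H^2\sum_v1/H_v. \tag{5}$$

**Lemma 3.** *Let $E,E'$ be admissible energies whose difference depends only on the variables in $K$. Let $y,y'$ be $U$-optimal for $E,E'$ respectively, and let $d_v=|y_v-y'_v|$. Then*

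$$\sum_{v\in U}H_vd_v^2\le\kappa\Big(\sum_{v\in U}(H_v^+-H_v)d_v+\sum_{v\in N(U)}H_v^+d_v+H(U\cap K)\Big).$$

**Proof** Fix $A\subseteq U$. For an assignment $z$ to $V\setminus A$, let $\psi(z)=E(y'_A,z)-E(y_A,z)$, and define $\psi'$ from $E'$ in the same way. Applying Equation 1 twice gives

$$w_p\sum_{v\in A}d_v^2\le\psi(y_{V\setminus A})-\psi'(y'_{V\setminus A}).$$

Terms not involving $A$ cancel in $\psi$. Thus $\psi$ depends only on the coordinates in $N(A)$, and it is $2L$-Lipschitz in each. Also $|\psi-\psi'|\le2L|A\cap K|$. Therefore

$$\sum_{v\in A}d_v^2\le\kappa\big(d(N(A))+|A\cap K|\big).$$

Apply this to $A_s=\{v\in U:H_v>s\}$ and integrate over $s>0$. A node of $U$ belongs to $N(A_s)$ only when $H_v\le s<H_v^+$. A node outside $U$ belongs to it only when $v\in N(U)$ and $s<H_v^+$. ∎

The left side is quadratic in the error, while the right side is linear. The next inequality lets us absorb the linear terms.

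**Lemma 4.** *For $x,q\in[0,1]^V$ and $0<\eta\le1$,*

$$\sum_v(H_v^+-H_v+q_vH_v)\,x_v\le\eta\|x\|_H^2+\frac3\eta\Big(\mathcal D(H)+\|q\|_H^2\Big).$$

**Proof** Put $h_v=\sqrt{H_v}$ and $s_v=\sqrt{H_v^+}-h_v$. Charging each $s_v>0$ to an edge leading to a heaviest neighbor shows that $\sum_v s_v^2\le\mathcal D(H)$. The term for $v$ is

$$(2s_v+q_vh_v)h_vx_v+s_v^2x_v\le\eta h_v^2x_v^2+\frac{(2s_v+q_vh_v)^2}{4\eta}+s_v^2.$$

Now use $(2s_v+q_vh_v)^2\le5(s_v^2+q_v^2h_v^2)$ and sum. ∎

### 4.2 FROM JAMS TO PARTITIONS

We next show that a small jamming number supplies slowly varying weights, together with a random partition that rarely cuts where the weights are large.

**Lemma 5.** *Let $G$ be connected, $m<n$ and $\Phi=\Phi(m)$. There are positive node weights $\Lambda$ and a random partition into small sets, separating nodes $u,v$ with probability $\rho_{uv}$, such that*

$$\sum_v\frac1{\Lambda_v}\le2n\Phi,\qquad\mathcal D(\Lambda)\le2n\Phi,\qquad\sum_{uv\in\mathcal E}\rho_{uv}^2(\Lambda_u+\Lambda_v)\le8n\Phi.$$

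**Proof** Choose weights $\lambda\ge0$ on the small sets to minimize $J_1+J_2$, where

$$J_1=\sum_v\frac1{\Lambda_v},\qquad J_2=\sum_{uv\in\mathcal E}\frac{\beta_{uv}^2}{\Lambda_u+\Lambda_v}.$$

Every small set has a nonempty boundary, so $\sum_{uv}\beta_{uv}\ge\sum_A\lambda_A$. Cauchy-Schwarz then gives $J_2\ge\sum_A\lambda_A/(2|\mathcal E|)$. Moreover, $J_1$ diverges if any $\Lambda_v$ tends to zero. Hence a minimizer exists and has $\Lambda>0$. Scaling $\lambda$ by $s$ changes the objective to $J_1/s+sJ_2$, so $J_1=J_2$ at the minimizer.

Define

$$p_{uv}=\frac{\beta_{uv}}{\Lambda_u+\Lambda_v},\qquad d_v=\frac12\Big(\Lambda_v^{-2}+\sum_{u:\,uv\in\mathcal E}p_{uv}^2\Big)^{1/2}.$$

For every small $A$, first-order optimality gives

$$0\le\frac{\partial(J_1+J_2)}{\partial\lambda_A}=2\sum_{uv\in\partial A}p_{uv}-4\sum_{v\in A}d_v^2.$$

Since $p_{uv}\le2\min\{d_u,d_v\}$, the vector $d$ is $m$-jammed. Consequently $J_2=J_1\le2d(V)\le2n\Phi$.

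From $|\Lambda_u-\Lambda_v|\le\beta_{uv}$ we get $\mathcal D(\Lambda)\le J_2$. Finally, the partition of Lemma 2 has $\rho_{uv}\le2p_{uv}$ on every edge, so the third sum is at most $4J_2$. ∎

### 4.3 AGNOSTIC ACTIVATION

SWEEP takes a distribution over $m$-separators and runs in phases of $\tau=\lfloor3n/m\rfloor$ epochs. Each phase has three steps.

1. Draw a fresh separator $Z$.
2. Pack the components of $G-Z$ into $\tau$ batches of at most $m$ nodes, allowing empty batches.
3. Activate the batches in turn, one per epoch.

The packing exists because, after merging batches while possible, at most one has size $m/2$ or less.

**Proposition 1.** *Let $q_v=\Pr[v\in Z]$. For any positive weights $H$, any stream of rate $k$ and any epoch $t$, SWEEP satisfies*

$$\mathbb E\,\mathfrak R_t\le\frac Cn\sqrt{M\sum_v\frac1{H_v}},\qquad\text{where}\quad M=\mathcal D(H)+\|q\|_H^2+\frac{kn}m\max_vH_v.$$

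**Proof** Consider a phase that begins just after epoch $t_0$. Let $K$ be the set of variables affected by evidence during the phase, so that $H(K)\le3M$. With absolute values taken coordinatewise, define

$$a=|y^{t_0}-\hat y^{t_0}|,\qquad b=|y^{t_0+\tau}-\hat y^{t_0}|,\qquad\delta^t=|\hat y^t-\hat y^{t_0}|.$$

Suppose batch $U$ is activated at time $t$. Then $y^t$ is $U$-optimal for $E_t$, and $\hat y^{t_0}$ is $U$-optimal for $E_{t_0}$. Their absolute difference equals $b$ on $U$ and equals $a$ on $N(U)\subseteq Z$. Sum Lemma 3 over the batches, noting that each node of $Z$ borders at most $\Delta$ of them. Since also $b_v^2=a_v^2\le a_v$ on $Z$,

$$\|b\|_H^2\le\kappa\sum_v(H_v^+-H_v)b_v+(\kappa\Delta+1)\sum_{v\in Z}H_v^+a_v+3\kappa M.$$

The separator is independent of $a$, and $q_vH_v^+\le H_v^+-H_v+q_vH_v$. Take expectations and apply Lemma 4 to both sums with $\eta=1/(9\kappa\Delta+9)$. After rearranging,

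$$\mathbb E\|b\|_H^2\le\tfrac18\,\mathbb E\|a\|_H^2+CM. \tag{6}$$

Similarly, Lemma 3 with $U=V$, followed by Lemma 4, gives $\|\delta^t\|_H^2\le CM$ throughout the phase.

The next phase starts with an error vector $a'\le b+\delta^{t_0+\tau}$. By Equation 6,

$$\mathbb E\|a'\|_H^2\le\tfrac14\,\mathbb E\|a\|_H^2+CM.$$

The first phase has $a=0$, so $\mathbb E\|a\|_H^2$ and $\mathbb E\|b\|_H^2$ are at most $CM$ in every phase. Within a phase, each variable holds either its initial or its final value, so $|y^t-\hat y^t|\le a+b+\delta^t$. Equation 5 and Jensen's inequality finish the proof. ∎

**Proof of Theorem 2(b)** Draw the partition of Lemma 5, and let $Z$ consist of the endpoints of its cut edges. This is an $m$-separator whose distribution depends only on $G$ and $m$. A union bound and Cauchy-Schwarz give $q_v^2\le\Delta\sum_{u:\,uv\in\mathcal E}\rho_{uv}^2$, so

$$\|q\|_\Lambda^2\le8\Delta n\Phi. \tag{7}$$

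Take $H_v=\min\{\Lambda_v,\sqrt{m/k}\}$. Truncation does not increase $\mathcal D$. Hence both $M$ and $\sum_v1/H_v$ are at most $Cn(\Phi+\sqrt{k/m})$, and Proposition 1 applies. ∎

Thus, when $\Phi(m)\ge\sqrt{k/m}$, no use of variable values, Lagrange multipliers or the location of new evidence improves on the worst-case regret of SWEEP by more than a constant factor.

### 4.4 RELATIONAL ACTIVATION

PATCH fixes one $2m$-separator $Z$. In each epoch, it activates the components of $G-Z$ that contain an affected variable. This uses a budget of at most $2km$.

To choose $Z$, we use the following form of the partition of Calinescu *et al.* (2005), due to Mendel and Naor (2007, Lemma 3.1). For any finite metric space and $R>0$, there is a random partition into parts of diameter at most $R$ such that, for every point $v$ and $0<s\le R/8$,

$$\Pr[\mathcal B(v,s)\subseteq P(v)]\ge\left(\frac{|\mathcal B(v,R/8)|}{|\mathcal B(v,R)|}\right)^{16s/R}. \tag{8}$$

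Here $\mathcal B$ denotes a closed ball and $P(v)$ is the part containing $v$.

**Proof of Theorem 2(c)** Given $y_Z$, the energy splits over the components of $G-Z$, and new evidence does not change the optimum of an unaffected component. So PATCH keeps $y^t$ optimal on $V\setminus Z$ for $E_t$. Let $d=|y^t-\hat y^t|$. For any positive $H$, Lemma 3 with $K=\emptyset$ and the bound $d\le1$ give

$$\|d\|_H^2\le\kappa\sum_v(H_v^+-H_v)d_v+(\kappa+1)H(Z).$$

By Lemma 4 with $q=0$ and Equation 5, every stream and every epoch satisfy

$$n\,\mathfrak R_t\le C\sqrt{\big(\mathcal D(H)+H(Z)\big)\sum_v1/H_v}. \tag{9}$$

It remains to choose $Z$ and $H$. The separation probabilities $\rho$ of Lemma 5 form a pseudometric on $V$. Since $\sum_u(1-\rho_{uv})\le m$, every ball of radius $1/2$ contains at most $2m$ nodes. Identify nodes at distance zero and apply Equation 8 with $R=1/2$. The resulting parts have at most $2m$ nodes. With $\ell=32\ln(2m)$, each ball of radius $s$ is split with probability at most $\ell s$. Let $Z$ consist of the endpoints of the cut edges, and set

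$$r_v=\frac1m+\min\big\{1,\ \ell\,\rho(v,V\setminus P(v))\big\},\qquad\Gamma_v=\min\{\Lambda_v,m\},\qquad H_v=\Gamma_vr_v,$$

where the distance to the empty set is infinite.

We need three properties of $r$.

- For $0<s<1$ we have $\Pr[r_v-1/m\le s]\le s$, so $\mathbb E[1/r_v]\le\ln(m+1)\le\ell$.
- An edge $uv$ is cut with probability at most $\ell\rho_{uv}$, and in that event $r_u,r_v\le\ell\rho_{uv}+1/m$.
- Whether or not the edge is cut, $|r_u-r_v|\le\ell\rho_{uv}$.

The third property and $r\le2$ imply

$$\big(\sqrt{H_u}-\sqrt{H_v}\big)^2\le4\big(\sqrt{\Gamma_u}-\sqrt{\Gamma_v}\big)^2+2\Gamma_u\ell^2\rho_{uv}^2/r_u.$$

The constant vector $1/m$ is $m$-jammed, so $\Phi\ge1/m$. Combining these facts with Lemma 5 gives

$$\mathbb E\sum_v1/H_v\le3\ell n\Phi,\qquad\mathbb E\,\mathcal D(H)\le C\ell^3n\Phi,$$

$$\mathbb E\,H(Z)\le\sum_{uv\in\mathcal E}(\Gamma_u+\Gamma_v)\big(2\ell^2\rho_{uv}^2+m^{-2}\big)\le C\ell^2n\Phi.$$

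By Cauchy-Schwarz, the right side of Equation 9 has expectation at most $C\ell^2n\Phi$. It does not depend on the stream, so we may fix one outcome that achieves this bound. ∎

## 5 EVALUATION ON GRAPH FAMILIES

We now compute the minimax regret for several kinds of network. For the upper bounds it suffices to take $H\equiv1$ in Proposition 1, which gives

$$\mathbb E\,\mathfrak R_t\le C\sqrt{\|q\|_2^2/n+k/m}. \tag{10}$$

### 5.1 EXPANDERS AND LATTICES

If $|\partial A|\ge\alpha|A|$ for all small $A$, then the constant vector $\alpha$ is $m$-jammed. On bounded-degree expanders, Theorem 2(a) therefore gives constant regret even at $m=\lfloor n/2\rfloor$.

**Corollary 1.** *On the torus $(\mathbb Z/N\mathbb Z)^D$ with fixed $D\ge2$ and $m\le n/2$, we have $\mathfrak R^*(m,1)=\Theta(m^{-1/D})$.*

**Proof** Sets of at most $n/2$ nodes satisfy $|\partial A|\ge c|A|^{1-1/D}$ (Bollobás and Leader, 1991), so we may take $\alpha=cm^{-1/D}$. For the upper bound, remove coordinate hyperplanes at spacing $\lfloor m^{1/D}\rfloor$, with one shorter gap if necessary, and translate this separator uniformly at random. Then $q_v=O(m^{-1/D})$, and Equation 10 applies. ∎

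### 5.2 PLANAR GRAPHS AND TREES

**Corollary 2.** *On bounded-degree planar graphs, $\mathfrak R^*(m,k)=O(\sqrt{k/m})$, and the separators for SWEEP can be computed in polynomial time. On the complete binary tree with $k\le m\le n/32$, we have $\Phi(m)=\Theta(m^{-1/2})$ and $\mathfrak R^*(m,k)=\Theta(\sqrt{k/m})$.*

**Proof** *Upper bounds.* For a planar graph with node costs $s\ge0$, Djidjev (2000) finds in linear time a set of cost $O(\|s\|_2)$ whose removal leaves components with at most $2/3$ of the nodes. Apply this recursively until all components are small. The pieces with sizes in $(m(3/2)^i,m(3/2)^{i+1}]$ are disjoint, and there are at most $(2/3)^in/m$ of them. Applying Cauchy-Schwarz for each $i$ and summing, we obtain an $m$-separator of cost at most $\gamma\|s\|_2$, where $\gamma=O(\sqrt{n/m})$.

We average such separators in the manner of Blackwell (1956). Set $s^0=0$, compute $Z_{j+1}$ for the costs $s^j$, and put $s^{j+1}=s^j+\mathbf 1_{Z_{j+1}}$. Then

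$$\|s^{j+1}\|_2^2\le\|s^j\|_2^2+2\gamma\|s^j\|_2+n,$$

so $\|s^j\|_2\le\gamma j+\sqrt{nj}$ by induction. The uniform distribution on $Z_1,\dots,Z_m$ has $q=s^m/m$, and hence $\|q\|_2^2=O(n/m)$. Equation 10 gives the regret bound. With Theorem 2(a), it also gives $\Phi(m)=O(m^{-1/2})$ for the tree.

*A jam on the tree.* Consider the disjoint subtrees of height $h$ at the bottom of the tree. Together they contain more than $n/2$ nodes. At depth $j$ within such a subtree, set $d_v=(2^{-j}+2^{-h/2})/16$. Set $d=0$ elsewhere. For a node $u$ at depth $j$, the sum of $d^2$ over $u$ and its descendants is at most

$$\frac1{128}\sum_{i=j}^h2^{i-j}\big(4^{-i}+2^{-h}\big)\le\frac{2^{-j}}{32}\le d_u. \tag{11}$$

Choose $2m\le2^h<4m$. It suffices to check Equation 3 for connected sets $A$ inside one subtree. If $A$ omits the subtree's root, Equation 11 shows that the edge above its top node suffices. Otherwise the left side of Equation 3 is at most $1/32$, and at least half of the subtree's leaves lie below edges of $\partial A$. An edge into depth $j$ covers a fraction $2^{-j}$ of the leaves and contributes at least $2^{-j}/16$. The right side is thus at least $1/32$. Hence $\Phi(m)=\Omega(m^{-1/2})$.

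*Dependence on $k$.* Now choose $8m/k\le2^h<16m/k$. Keep the edge terms of Equation 4, but give each subtree only one feature, at its root $o$. Its weight is $\epsilon w_p\mu/d_o\le\epsilon w_p$, where $\mu$ is the sum of $d^2$ over the subtree. Writing $z_v=y_v/d_v$ and telescoping along paths from the root, Equation 11 gives

$$\mu z_o-\sum_vd_v^2z_v\le\sum_{uv}\min\{d_u,d_v\}\,|z_u-z_v|,$$

with sums taken over the subtree. Once the feature is on, the subtree's energy is therefore at least a constant plus $\frac{w_p}2\|y-\epsilon d\|_2^2$, with equality at $\epsilon d$. So its MAP state moves from $0$ to $\epsilon d$.

Switch on $k$ roots per epoch. By the time all are on, any rule has activated at most $m\big(n/(k2^h)+1\big)<n/4$ nodes. At least $n/4$ nodes of the subtrees are still at $0$, and each has error $\Omega(\sqrt{k/m})$. ∎

The tree shows that the term $\sqrt{k/m}$ in Theorem 2(b) cannot be improved in general. It also separates our two settings. With unit weights, classification on the tree has regret $O(1/m)$ by Theorem 1, whereas general hinges force $\Omega(m^{-1/2})$.

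### 5.3 BUDGETS INDEPENDENT OF NETWORK SIZE

Let $\phi(m)$ be the least fraction of nodes in an $m$-separator. A graph family is *hyperfinite* if $\phi(m)\to0$ uniformly over the family as $m\to\infty$ (Elek, 2007).

**Corollary 3.** *For connected $G$ and $m<n$,*

$$\frac{\phi(m)}{4\sqrt\Delta}\le\Phi(m)\le\Delta\sqrt{2\phi(m)}.$$

*Hence, for fixed $k$, a bounded-degree family of connected graphs has $\mathfrak R^*(m,k)\to0$ uniformly as $m\to\infty$ if and only if it is hyperfinite.*

**Proof** By Lemma 5 and Equations 5 and 7, the separator used for Theorem 2(b) has expected size $\|q\|_1\le4\sqrt\Delta\,n\Phi$. Conversely, let $d$ be $m$-jammed and let $Z$ be any $m$-separator. Summing Equation 3 over the components of $G-Z$ and using $d\le\Delta$ gives $\|d\|_2^2\le2\Delta\,d(Z)\le2\Delta^2|Z|$. Cauchy-Schwarz gives the upper bound. The last claim follows from Theorem 2(a) and (b), since both the regret and $\phi(m)$ vanish when $m\ge n$. ∎

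Lattices attain the lower estimate up to constants, and binary trees attain the upper one. Separator size therefore determines whether the regret vanishes, but not how fast.

## 6 CONCLUSION

We have related the best achievable inference regret to the structure of the network. For collective classification, it is a partitioning cost, up to absolute constants. For general HL-MRFs of bounded degree, it is the jamming number, up to constants, whenever $\Phi(m)\ge\sqrt{k/m}$.

Two gaps remain. When $\Phi(m)$ is much smaller than $m^{-1/2}$, our bounds for $k=1$ differ by $O(\log^2m)$ in regret and a factor of two in budget. In addition, Lemma 5 optimizes over all small sets, so we have not given an efficient construction of the optimal rule for arbitrary graphs.

Our lower bounds are worst-case. They use linear hinges, node-specific feature weights and, for general models, real coefficients. They do not apply to models whose hinges are all squared, and they are compatible with scoring rules being useful on typical data. The corresponding theory for those settings remains to be developed.

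## References

F. Andreu, C. Ballester, V. Caselles, and J. M. Mazón. Minimizing total variation flow. *Differential and Integral Equations*, 14(3), 2001.

S. H. Bach, M. Broecheler, B. Huang, and L. Getoor. Hinge-loss Markov random fields and probabilistic soft logic. *JMLR*, 18(109), 2017.

N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Computing*, 43(2), 2014.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Mathematics*, 6(1), 1956.

V. Blondel, K. Jung, P. Kohli, and D. Shah. Partition-Merge: Distributed inference and modularity optimization. arXiv:1309.6129, 2013.

B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11(4), 1991.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Computing*, 34(2), 2005.

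S. S. Dey, M. Molinaro, and Q. Wang. How good are sparse cutting-planes? In *IPCO*, 2014.

C. Dickens, C. Pryor, E. Augustine, A. Miller, and L. Getoor. Context-aware online collective inference for templated graphical models. In *ICML*, 2021.

H. Djidjev. Partitioning planar graphs with vertex costs: Algorithms and applications. *Algorithmica*, 28:51–75, 2000.

G. Elek. The combinatorial cost. *L'Enseignement Mathématique*, 53, 2007.

G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Computing*, 28(6), 1999.

J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani. Pathwise coordinate optimization. *Annals of Applied Statistics*, 1(2), 2007.

K. Jung, P. Kohli, and D. Shah. Local rules for global MAP: When do they work? In *NIPS*, 2009.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 49(5), 2002.

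M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. European Mathematical Society*, 9(2), 2007.

B. F. Mezei, M. Wrochna, and S. Živný. PTAS for sparse general-valued CSPs. In *LICS*, 2021.

N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44(4), 2010.

J. Pujara, B. London, and L. Getoor. Budgeted online collective inference. In *UAI*, 2015.

P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Transactions on Control of Network Systems*, 6(2), 2019.

S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optimization*, 32(2), 2022.

P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optimization Theory and Applications*, 109(3), 2001.
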